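# Logarithmic Regret in Nearly Linear Time via Exp-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exp-concave losses on a $d$-dimensional convex body can be learned online with regret $O(d\log T)$. Existing algorithms with this guarantee either assume bounded gradients and spend order $d^2$ operations per round, or revisit the whole history in every round. We show that both costs can be avoided. Our randomized algorithm has expected regret $O(d\log T)$ on every fixed sequence of exp-concave losses, bounded or not. It remembers only $O(d\log T)$ of the losses and runs in total time $\tilde O(dT+\mathrm{poly}(d)\sqrt T)$. For logarithmic losses, a variant attains the same regret with high probability against an adaptive adversary, in time $\mathrm{poly}(d,\log T)$ per round. The proofs develop an observation of Hsieh and Cevher: exp-concave functions are Lipschitz in a local norm, and so have dimension-free fluctuations under log-concave measures.

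**Keywords:** Exp-Concavity, Dimension-Free Concentration, Exponential Weights, Online Portfolio Selection, Log-Concave Sampling

## 1 Introduction

This paper concerns the **computational price of logarithmic regret**. In each of $T$ rounds, a learner picks a point $x_t$ of a convex body $K\subset\mathbb R^d$ and then receives a loss $\ell_t$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(x_t)-\inf_{u\in K}\sum_{t=1}^T\ell_t(u).$$

When the losses are **exp-concave**, two classical methods achieve regret of order $d\log T$ (Hazan et al., 2007). The Online Newton Step maintains a $d\times d$ matrix, and its regret grows with the size of the gradients. Exponential Weights needs no gradient bound, but it integrates against a measure built from all past losses. Gradient descent costs only $O(d)$ per round, apart from projections, but its regret is of order $\sqrt T$.

Two questions have grown out of this situation. Koren (2013) asked whether the fast rate can be reached with linear work per example, even for i.i.d. data. For portfolio selection, where gradients are unbounded, van Erven et al. (2020) asked for a method that is both fast and optimal. We address the two together.

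> **Our main result (informal statement):** *For arbitrary exp-concave losses, the optimal expected regret can be attained while storing only $O(d\log T)$ losses. Once $T$ exceeds a polynomial in $d$, the average work per round is $\tilde O(d)$.*

Our starting point is the work of Hsieh and Cevher (2018) on information concentration. They read exp-concavity as a Lipschitz condition in a local norm. They deduced that an exp-concave term of a log-concave potential has dimension-free fluctuations, whatever the rest of the potential is. We extend this principle to a loss that is *absent* from the potential: the variance of its linear part is at most a constant times its curvature. This lets Exponential Weights forget almost every loss, apart from its linear part.

Section 2 fixes the setting. Section 3 states the results, and Section 4 compares them with earlier bounds in two examples. The algorithms and proofs are in Section 5.

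## 2 Preliminaries

### 2.1 Notations

The body $K$ is given by a membership oracle. It contains the unit Euclidean ball and lies in the ball of radius $R$, both centered at the origin. The horizon $T\ge2$ is known, and $K_T=(1-1/T)K$. We put $L=\log(dTR)$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $L$.

A loss $\ell:K\to\mathbb R\cup\{+\infty\}$ is *$\eta$-exp-concave* if $e^{-\eta\ell}$ is concave and not identically zero. Given an interior point $a$ and a subgradient $g\in\partial\ell(a)$, we split $\ell=A+B$ into its *tangent* and its *remainder*:
$$A(x)=\ell(a)+\langle g,x-a\rangle,\qquad B(x)=\ell(x)-A(x)\ge0 .$$

We count operations on real numbers. The learner knows $\eta$ and accesses each revealed loss through deterministic value and subgradient oracles. A call to these counts as $O(d)$ operations, and a membership query as $\mathrm{poly}(d)$.

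### 2.2 Gibbs Measures and Their Local Norms

For a convex function $V$ on $K_T$, let $Z(V)$ be the average of $e^{-V}$ over $K_T$. Let $\pi_V$ be the probability measure on $K_T$ with density proportional to $e^{-V}$.

A log-concave measure $\pi$ with mean $m$ and covariance $\Sigma\succ0$ defines a local norm, its dual, and a family of ellipsoids:
$$\|y\|_\pi=\|\Sigma^{-1/2}y\|,\qquad \|g\|_\pi^*=\|\Sigma^{1/2}g\|,\qquad \mathcal E_\pi(\rho)=\{x:\|x-m\|_\pi\le\rho\}.$$
Thus $\|g\|_\pi^*$ is the standard deviation of $\langle g,\cdot\rangle$ under $\pi$.

We use log-concave sampling as a black box. The following standard statement combines the optimization, rounding and sampling algorithms of Lovász and Vempala (2006).

**Fact 1.** *Suppose that $V$ is convex and $G$-Lipschitz on $K_T$, with $G\ge2$. One can sample from $\pi_V$ within total variation distance $\gamma$ using $\mathrm{poly}(d,\log(GR/\gamma))$ operations and evaluations of $V$.*

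## 3 Fast Online Learning with Exp-Concave Losses

### 3.1 Previous Art

**Theorem 2** (Hazan et al., 2007). *For $\eta$-exp-concave losses, Exponential Weights has regret $O(\eta^{-1}d\log T)$. If the gradients are bounded by $G$, the Online Newton Step has regret $O((\eta^{-1}+GR)\,d\log T)$.*

The fastest Newton-type methods we know of run in total time $\tilde O(d^2T+d^\omega\sqrt T)$ on simple domains, where $\omega$ is the matrix multiplication exponent (Mhammedi and Gatmiry, 2023; Wang et al., 2025). They require bounded gradients. Sketching reduces the cost per round, but then the regret depends on the spectrum of the data (Luo et al., 2016).

Without a gradient bound, Exponential Weights can be run by sampling, at a cost per round that is polynomial in $T$ (Kalai and Vempala, 2002). Specialized methods for logarithmic losses are reviewed in Section 4.

### 3.2 Our Results

#### 3.2.1 Concentration of a Loss Outside the Potential

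The first result drives the other two. The measure $\pi$ in it need not be related to $\ell$ in any way.

**Theorem 3.** *Let $\ell$ be $1$-exp-concave, and let $\pi$ have a log-concave density on $K_T$. Let $\varepsilon\le1/80$, and split $\ell=A+B$ at a point $a\in\mathcal E_\pi(\varepsilon)$. Suppose that $D\in(0,1]$ satisfies either $D=1$ or $\pi(B\le D)\ge3/4$. Then*

1. $\mathrm{Var}_\pi(A)\le\min(400,\,1600D)$;
2. $B\le160\,\varepsilon D$ *on* $\mathcal E_\pi(\varepsilon)$.

We think of $D$ as the curvature of $\ell$ seen by $\pi$. Since it is a quantile, a few samples estimate it in any dimension.

#### 3.2.2 Logarithmic Regret: the General Case

**Theorem 4.** *There is a randomized algorithm with the following properties on every fixed sequence of $\eta$-exp-concave losses.*

1. $\mathbb E\,\mathrm{Reg}_T=O(\eta^{-1}d\log T)$.
2. *It stores $O(d\log T)$ past losses at any time, and every round takes $\mathrm{poly}(d,L)$ operations.*
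3. *Its expected total running time is $O(dTL)+\mathrm{poly}(d,L)\sqrt T$.*

The second term of the running time is the cost of $\tilde O(d^{5/2}\sqrt T)$ calls to the sampler of Fact 1.

#### 3.2.3 Logarithmic Regret Against an Adaptive Adversary

For logarithmic losses we obtain a high-probability guarantee.

**Theorem 5.** *Let $\ell_t=-\log f_t$, where $f_t$ is affine, nonnegative on $K$ and not identically zero. The function $f_t$ may depend on everything that happened before round $t$. For every $\delta\in(0,1)$ there is an algorithm that takes $\mathrm{poly}(d,L,\log(1/\delta))$ operations per round and satisfies*
$$\mathrm{Reg}_T=O\big(d\log T+\log(1/\delta)\big)$$
*with probability at least $1-\delta$.*

### 3.3 Optimality and Limitations

On the $d$-dimensional simplex, logarithmic losses force regret $\frac d2\log T-O_d(1)$ (Ordentlich and Cover, 1998). This also applies to randomized learners, because replacing a random play by its mean cannot increase the expected loss. Reading the losses takes order $dT$ operations. For long horizons, Theorem 4 is therefore optimal in regret up to a constant, and in time up to the factor $L$.

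The polynomial in $d$ inherited from the sampler is large, and we do not obtain nearly linear time for short horizons. The nearly linear time bound is proved for expected regret on sequences fixed in advance. Theorem 5 removes these two restrictions for logarithmic losses, at a higher cost per round. Constants have not been optimized.

### 3.4 Immediate Consequences

**Corollary 6.** *Suppose that the losses are i.i.d., $\eta$-exp-concave and integrable at interior points of $K$. For $\epsilon\le1/\eta$, one can find a point with expected excess risk at most $\epsilon$ in expected time*
$$\tilde O\Big(\frac{d^2}{\eta\epsilon}+\frac{\mathrm{poly}(d)}{\sqrt{\eta\epsilon}}\Big).$$

*Proof.* Apply Theorem 4 conditionally on the data, and output the average of the plays. Since $x_t$ is independent of $\ell_t$, convexity bounds the expected excess risk by $O(d\log T/(\eta T))$. Take $T=\tilde O(d/(\eta\epsilon))$. ∎

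This gives nearly linear work per example, as sought by Koren (2013), whenever $\eta\epsilon\le1/\mathrm{poly}(d)$. The Newton-type methods above have leading term $d^3/\epsilon$.

## 4 Motivating Examples

### 4.1 Online Portfolio Selection

Here $K$ is the simplex of portfolios on $n$ assets, and $\ell_t(x)=-\log\langle r_t,x\rangle$ for a nonzero vector of returns $r_t\ge0$. In suitable coordinates, $d=n-1$ and $R=\mathrm{poly}(n)$.

Table 1 lists the main guarantees we know of. Among the earlier methods, those with optimal regret have a cost per round that grows polynomially with $T$.

| Method | Regret | Time per round |
|---|---|---|
| Cover (1991); Kalai and Vempala (2002) | $n\log T$ | $\mathrm{poly}(n,T)$ |
| Orseau et al. (2017) | $\sqrt{nT\log n}$ | $O(n)$ |
| Luo et al. (2018) | $n^2\log^4T$ | $\tilde O(n^{2.5}T)$ |
| Zimmert et al. (2022) | $n^2\log^2T$ | $\mathrm{poly}(n,\log T)$ |
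| Jézéquel et al. (2022) | $n\log T$ | $\tilde O(n^2T)$ |
| Theorem 4 (in expectation) | $n\log T$ | $\tilde O(n+\mathrm{poly}(n)/\sqrt T)$ on average |
| Theorem 5 (with high probability) | $n\log T$ | $\mathrm{poly}(n,\log T)$ |

*Table 1: Portfolio selection with $T\ge n$ and no lower bound on the returns.*

### 4.2 Online Learning of Quantum States

Let $K$ be the set of $n\times n$ density matrices, and let $\ell_t(x)=-\log\mathrm{tr}(E_tx)$ with $E_t\succeq0$ nonzero. Zimmert et al. (2022) obtain regret $O(n^3\log^2T)$ without revisiting the history. Tseng et al. (2023) obtain $O(n^2\log(n+T))$ at a cost per round that grows with $T$. See Li and Tseng (2026) for lower bounds.

Since $d=n^2-1$, Theorem 5 gives regret $O(n^2\log T)$ in time $\mathrm{poly}(n,\log T)$ per round. For long horizons, Theorem 4 lowers the average cost to $\tilde O(n^2)$, which is essentially the time needed to read $E_t$.

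## 5 Proofs of the Main Results

Multiplying the losses by $\eta$, we assume that $\eta=1$. The auxiliary Lemmas 7–10 are proved in Appendix A.

### 5.1 Proof Ideas

Hsieh and Cevher (2018) combine the inequality $\nabla^2\ell\succeq\nabla\ell\,\nabla\ell^\top$ with the Brascamp–Lieb inequality, which is a Poincaré inequality in the Hessian norm of the potential. This requires $\ell$ to be a term of the potential. We use the covariance norm instead, in which the Poincaré inequality for affine functions is an identity. We pair it with the integrated form of exp-concavity (Lemma 7):
$$1+z\ge0\quad\text{and}\quad B\ge z-\log(1+z)\ge\frac{z^2}{2(1+|z|)},\qquad\text{where } z(x)=-\langle g,x-a\rangle. \tag{1}$$

Now run Exponential Weights with a small step size $\beta$. Tangents can be summed into one affine function, so they need no memory. Each tangent costs about $\beta\,\mathrm{Var}_\pi(A)$ in regret, which is $O(\beta D)$ by Theorem 3.

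The remainder is kept only with probability $\beta D$, and is reweighted to stay unbiased. This earns a constant times $D$, which exceeds the cost. After order $d\log T$ remainders have been kept, the earnings pay for a restart. Finally, the measure moves by about $\beta\sqrt D$ per round, so one batch of samples serves for many rounds.

Three of these devices have precedents.

- Sampling curvature while keeping gradients exact appears in Calandriello et al. (2017).
- Restarts paid for by negative regret appear in Luo et al. (2018) and Zimmert et al. (2022).
- Reusing samples by rejection is standard in learning with few switches (Geulen et al., 2010; Anava et al., 2015).

### 5.2 Proof of Theorem 3

Put $v=\mathrm{Var}_\pi(A)$ and $U=\{x:\|x-a\|_\pi\le1/20\}$. By Lemma 8(a), $U\subset\mathcal E_\pi(1/10)\subset K_T$. The range of $z$ on $U$ is $[-\sqrt v/20,\sqrt v/20]$. Since $1+z\ge0$, we get $v\le400$.

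Suppose that $\pi(B\le D)\ge3/4$. The set $\{B\le D\}$ is convex, so it contains $U$ by Lemma 8(a). At the point of $U$ where $z=\sqrt v/20\le1$, inequality (1) gives $D\ge z^2/4=v/1600$. This proves the first assertion.

Next we claim that $B(x)\le2D$ whenever $\|x-a\|_\pi\le1/40$. Only the case $D=1$ remains to be checked. Such an $x$ is the midpoint of $a$ and a point of $K$, so $e^{-\ell(x)}\ge e^{-\ell(a)}/2$. Also $z(x)\le1/2$. Hence $B(x)\le\log2+1/2\le2$.

Since $B$ is convex and $B(a)=0$, it follows that $B(x)\le80D\|x-a\|_\pi$ for these $x$. Every $x\in\mathcal E_\pi(\varepsilon)$ has $\|x-a\|_\pi\le2\varepsilon\le1/40$, which gives the second assertion. ∎

### 5.3 Proof of Theorem 4

Let $C_0$ be a sufficiently large absolute constant, and set
$$\varepsilon=10^{-5},\quad\beta_0=10^{-7},\quad M=\lceil800\,d\log T\rceil,$$
$$J=\lceil C_0L\rceil,\quad N=\lceil C_0(d+L)\rceil,\quad\lambda=\frac1{C_0NL}.$$
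The *upper quantile* of a function on $J$ test points is the $\lceil0.85J\rceil$-th smallest of its values there. We assume exact sampling until Step 5.

**The algorithm.** Time is divided into epochs, and epochs into phases. Initially $V=0$ and $\beta=\beta_0$.

At the start of a phase, put $\pi^\circ=\pi_V$, $\theta=0$ and $\tau=0$. Draw independently from $\pi^\circ$:

- $N$ points, whose average is the *anchor* $a$;
- $J$ *test points*;
- a *pool* $Y_1,\dots,Y_N$.

Round $t$ proceeds as follows.

1. Let $q(y)$ be $\exp(-\beta\langle\theta,y-a\rangle-1/N)$, clipped to $[e^{-2/N},1]$. Accept each $Y_j$ independently with probability $q(Y_j)$. Play the average $x_t$ of the accepted points, or $a$ if there are none. The pool itself is not changed.
2. Split $\ell_t=A_t+B_t$ at $a$, with subgradient $g_t$. Let $D_t$ be the upper quantile of $B_t$, clipped to $[1/T,1]$.
3. Draw $\xi_t\sim\mathrm{Bernoulli}(\beta D_t)$, and update
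$$V\leftarrow V+\beta A_t+\xi_tB_t/D_t,\qquad\theta\leftarrow\theta+g_t,\qquad\tau\leftarrow\tau+\beta\sqrt{D_t}.$$
4. If the current epoch now contains $M$ rounds with $\xi=1$, start a new epoch with $V=0$ and $\beta\leftarrow\beta/2$. If $\xi_t=1$ or $\tau\ge\lambda$, start a new phase.

Write $\beta_t$ and $\pi_t$ for the values of $\beta$ and $\pi_V$ when $x_t$ is played, and let $m_t$ be the mean of $\pi_t$.

Let $\mathcal F_t$ be generated by the anchors, test points and coins $\xi_s$ drawn before that play. As the losses are fixed, $\mathcal F_t$ determines $\pi^\circ,\pi_t,\theta,\beta_t,A_t,B_t$ and $D_t$. The pools never influence these objects. Hence, given $\mathcal F_t$, the current pool is an i.i.d. sample from $\pi^\circ$.

**Step 1: the estimates stay valid throughout a phase.** Call a phase *good* if $a\in\mathcal E_{\pi^\circ}(\varepsilon/2)$ and the conclusion of Lemma 10 holds under $\pi^\circ$ for the remainders at $a$ of all $T$ losses.

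By Lemmas 8(b) and 10, each phase fails to be good with conditional probability at most $(T+1)e^{-10L}$. At most $T$ phases are used. So the phase containing round $t$ is good except with probability $2T^2e^{-10L}$, and this event belongs to $\mathcal F_t$.

Suppose that it is good. Theorem 3, applied to $\pi^\circ$, gives $\|g_s\|^*_{\pi^\circ}\le40\sqrt{D_s}$ for every round $s$ of the phase. The earlier rounds of the phase all had $\xi_s=0$, and $\tau<\lambda$. Therefore
$$\pi_t\propto e^{-\beta_t\langle\theta,\cdot\rangle}\pi^\circ,\qquad\sigma:=\beta_t\|\theta\|^*_{\pi^\circ}\le40\lambda\le\varepsilon/10. \tag{2}$$
Lemma 8(c) transfers the estimates from $\pi^\circ$ to $\pi_t$:

- (G1) $a\in\mathcal E_{\pi_t}(\varepsilon)$;
- (G2) $D_t=1$ or $\pi_t(B_t\le D_t)\ge3/4$;
- (G3) $D_t=1/T$ or $\pi_t(B_t\ge D_t)\ge1/10$.

By (G1) and (G2), Theorem 3 also applies to $\pi_t$.

**Step 2: the loss of the play.** We condition on $\mathcal F_t$ and continue to assume that the phase is good.

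Clipping affects $q$ only on the set $S=\{y:\beta_t|\langle\theta,y-a\rangle|>1/N\}$. By (2) and the tail bound in (8),
$$\pi^\circ(S)\le e^{2-C_0L/40}\le e^{-20L}.$$
Given the set of accepted indices, the accepted points are i.i.d. with law $\tilde\pi\propto q\,\pi^\circ$. The measures $\tilde\pi$ and $\pi_t$ have the same conditional law outside $S$. We have $\tilde\pi(S)\le2\pi^\circ(S)$. By Lemma 8(c) and Cauchy–Schwarz, $\pi_t(S)\le2\sqrt{\pi^\circ(S)}$. So the two measures are within $4e^{-10L}$ in total variation.

Each point is rejected with probability at most $2/N$. Hence at least $N/2$ points are accepted, except with probability $2^N(2/N)^{N/2}\le e^{-10L}$.

Up to a total variation error $O(Ne^{-10L})$, we may thus replace $x_t$ by an average $\bar x$ of at least $N/2$ independent draws from $\pi_t$, whose number is independent of their values. Then $\mathbb EA_t(\bar x)=A_t(m_t)$. By Lemma 8(b) and Theorem 3, $B_t(\bar x)\le160\varepsilon D_t$ except with probability $e^{-10L}$.

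By Lemma 7(b), the loss $\ell_t$ oscillates by at most $2RT$ on $K_T$, and $B_t\le4RT$ there. The exceptional events therefore contribute $O(NRTe^{-10L})=O(1/T)$, and
$$\mathbb E[\ell_t(x_t)\mid\mathcal F_t]\le A_t(m_t)+160\varepsilon D_t+O(1/T). \tag{3}$$

**Step 3: the change of the normalizing constant.** Define
$$h_t=A_t+\frac{\xi_t}{\beta_tD_t}B_t,\qquad\mu_t=-\frac1{\beta_t}\log\mathbb E_{\pi_t}e^{-\beta_th_t}.$$
Round $t$ adds $\beta_th_t$ to $V$, and $\mathbb E[h_t(x)\mid\mathcal F_t]=\ell_t(x)$ for every $x\in K_T$.

In a good phase, apply Lemma 9 to the affine function $\beta_tA_t$ and to $H=\xi_tB_t/D_t$. By (G3) we may take $s=\xi_t$ if $D_t>1/T$. Otherwise we take $s=0$. Using Theorem 3 and $\mathbb E[\xi_t\mid\mathcal F_t]=\beta_tD_t$, we find in both cases that
$$\mathbb E[\mu_t\mid\mathcal F_t]\ge A_t(m_t)-1600\beta_tD_t+\frac{D_t}{200}-\frac1T. \tag{4}$$

Since $160\varepsilon+1600\beta_0<1/400$, inequalities (3) and (4) give
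$$\mathbb E[\ell_t(x_t)-\mu_t\mid\mathcal F_t]\le-D_t/400+O(1/T)$$
in a good phase. In any phase, $\mu_t\ge\min_{K_T}A_t$, so $\ell_t(x_t)-\mu_t\le4RT$. The failure probability from Step 1 thus contributes $O(1/T)$, and we conclude that
$$\mathbb E\,\ell_t(x_t)\le\mathbb E\Big[\mu_t-\frac{\xi_t}{400\beta_t}\Big]+O(1/T). \tag{5}$$

**Step 4: the regret.** Fix $u\in K$, and let $\nu$ be the measure from Lemma 7(c). Number the epochs $k=0,\dots,k^*$, so that epoch $k$ has step size $2^{-k}\beta_0$.

Within an epoch, the terms $\beta_t\mu_t$ telescope to $-\log Z(V)$, where $V$ is the final potential of the epoch. Lemma 7(c) gives
$$\sum_{t\in\text{epoch }k}\mu_t\le\frac{2^kd\log T}{\beta_0}+\sum_{t\in\text{epoch }k}\mathbb E_\nu h_t .$$
Every epoch before the last contains $M\ge800\,d\log T$ rounds with $\xi_t=1$. Hence, on every run,
$$\sum_{t=1}^T\Big(\mu_t-\frac{\xi_t}{400\beta_t}-\mathbb E_\nu h_t\Big)\le\frac{d\log T}{\beta_0}\Big(2^{k^*}-\sum_{k<k^*}2^k\Big)=\frac{d\log T}{\beta_0}.$$
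The expectation of $\mathbb E_\nu h_t$ is $\mathbb E_\nu\ell_t\le\ell_t(u)+4/T$. Summing (5) now yields
$$\mathbb E\,\mathrm{Reg}_T\le\beta_0^{-1}d\log T+O(1).$$

**Step 5: memory and time.** The potential is an affine function plus $\sum_s\ell_s/D_s$. The sum runs over the at most $M$ rounds of the current epoch with $\xi_s=1$, so only these losses are stored. By Lemma 7(b), $V$ is $3T^3$-Lipschitz.

By Fact 1, a sample with error $e^{-10L}$ costs $\mathrm{poly}(d,L)$. At most $O(NT)$ samples are drawn, and the total losses of any two runs differ by at most $2RT^2$. Inexact sampling therefore changes the expected regret by $O(1)$. This proves assertions 1 and 2.

Items 2–4 of a round cost $O(dL)$, apart from starting a new phase. To carry out item 1, store the sum of the pool. Mark each index with probability $1-e^{-2/N}$, generating the marks by geometric jumps. Reject a marked point $Y_j$ with probability $(1-q(Y_j))/(1-e^{-2/N})$, and subtract the rejected points from the sum. At most two indices are marked on average, so the expected cost is $O(d)$.

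It remains to count phases. Each epoch has at most $M$ rounds with $\xi_t=1$, so
$$\mathbb E\sum_t\beta_t^2D_t=\mathbb E\sum_t\beta_t\xi_t\le M\sum_{k\ge0}2^{-k}\beta_0\le M.$$
By $D_t\le1$ and Cauchy–Schwarz,
$$\mathbb E\sum_t\xi_t\le\mathbb E\sum_t\beta_t\sqrt{D_t}\le\sqrt{MT}.$$
A phase ends only when $\xi_t=1$ or $\tau\ge\lambda$. The expected number of phases is therefore at most $1+(1+1/\lambda)\sqrt{MT}$. This count does not depend on the accuracy of the sampler. Each phase draws $2N+J$ samples, which proves assertion 3. ∎

### 5.4 Proof of Theorem 5

Here we merge remainders rather than sampling them. Keep the parameters $\varepsilon,J,N$ above, now with $L=\log(dTR/\delta)$, and fix $\beta=\beta_0$. Put $\phi(s)=\sqrt{1+s}-1$.

**The algorithm.** The state consists of an affine function $\Lambda$, a list of *closed* quadratic functions $Q_1,\dots,Q_j$, and an *open* quadratic function $Q$. An epoch starts with $\Lambda=Q=0$ and an empty list. The potential is
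$$V=\beta\Big(-\Lambda+\frac12\sum_{i\le j}\phi(Q_i)+\frac14\phi(Q)\Big).$$
Round $t$ proceeds as follows.

1. Draw $J$ test points from $\pi_V$. If the upper quantile of $Q$ exceeds $1$, append $Q$ to the list and set $Q=0$. If the list now has $\lceil2000\beta^{-1}d\log T\rceil$ entries, start a new epoch.
2. Let $\pi_t$ be the resulting Gibbs measure. Draw $a_t$ and $x_t$ independently, each as an average of $N$ samples from $\pi_t$. Play $x_t$.
3. Put $z_t=f_t/f_t(a_t)-1$. Update $\Lambda\leftarrow\Lambda+z_t$ and $Q\leftarrow Q+z_t^2$.

Each function $\sqrt{1+Q}$ is the Euclidean norm of an affine map, so $V$ is convex. It is $3T^3$-Lipschitz and is described by $O(d^3\log T)$ numbers. The time bound follows from Fact 1.

Assume exact sampling for now. By Lemmas 8(b) and 10, with probability at least $1-\delta/2$, the following hold in every round:

- $a_t,x_t\in\mathcal E_{\pi_t}(\varepsilon)$;
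- $Q$ is closed only if $\pi_V(Q\ge1)\ge1/10$;
- $\pi_t(Q\le1)\ge3/4$ when $x_t$ is played.

We work on this event.

**Closing.** Closing $Q$ adds $\beta\phi(Q)/4$ to $V$, and this is at least $\beta/10$ where $Q\ge1$. By Lemma 9, $\log Z(V)$ falls by at least $\beta/2000$.

**Updating.** Let $m_t$ be the mean of $\pi_t$, and let $v_t=\mathrm{Var}_{\pi_t}(z_t)$. Theorem 3 with $D=1$ gives $v_t\le400$. By the density bound in (8), $z_t^2\ge v_t/16$ with $\pi_t$-probability at least $1/2$. So with probability at least $1/4$, both $Q\le1$ and $z_t^2\ge y:=v_t/400$. On that set, since $\phi$ is increasing and concave and $y\le1$,
$$H:=\frac\beta4\big(\phi(Q+z_t^2)-\phi(Q)\big)\ge\frac\beta4\big(\sqrt{2+y}-\sqrt2\big)\ge\frac{\beta v_t}{6400}.$$

The update adds $-\beta z_t+H$ to $V$. Let $\beta\mu_t$ be the resulting decrease of $\log Z(V)$, and put $c=3\cdot10^{-7}$. Lemma 9 gives
$$\mu_t\ge-z_t(m_t)-\beta v_t+\frac{v_t}{200\cdot6400}\ge-z_t(m_t)+2cv_t.$$
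On the other hand, $|z_t(x_t)|\le2\varepsilon\sqrt{v_t}\le1/2$, so
$$\ell_t(x_t)-\ell_t(a_t)=-\log(1+z_t(x_t))\le-z_t(x_t)+cv_t.$$
Together these yield
$$\ell_t(x_t)-\ell_t(a_t)\le\mu_t+W_t,\qquad W_t:=z_t(m_t)-z_t(x_t)-cv_t. \tag{6}$$

**Summing.** The function $\phi$ is subadditive. By (1),
$$\tfrac12\phi(z^2)\le\frac{z^2}{2(1+|z|)}\le z-\log(1+z).$$
Hence $V\le\beta\sum_t(\ell_t-\ell_t(a_t))$ pointwise, where the sum is over the rounds played in the current epoch. For an epoch with $j$ closings, Lemma 7(c) gives, simultaneously for all $u\in K$,
$$\sum_t\mu_t+\frac j{2000}\le-\frac{\log Z(V)}\beta\le\frac{d\log T}\beta+\sum_t\Big(\ell_t(u)-\ell_t(a_t)+\frac4T\Big). \tag{7}$$
In a completed epoch, $j/2000\ge\beta^{-1}d\log T$. Summing (6) and (7) over the epochs therefore gives
$$\mathrm{Reg}_T\le\beta^{-1}d\log T+4+\sum_{t=1}^TW_t .$$

Finally, define $W_t$ on the whole probability space by (6) if $a_t\in\mathcal E_{\pi_t}(\varepsilon)$, and as $0$ otherwise. Given the past, $\pi_t$, $f_t$ and $a_t$, the play $x_t$ is an average of $N$ independent draws from $\pi_t$. By (9), the conditional expectation of $e^{W_t}$ is at most $\max(1,e^{v_t/N-cv_t})=1$. Markov's inequality gives $\sum_tW_t\le\log(2/\delta)$ with probability at least $1-\delta/2$.

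To allow for inexact sampling, run the argument with $\delta/2$ in place of $\delta$, and make the sampling errors sum to at most $\delta/2$. ∎

## 6 Conclusion

Under any log-concave measure, the variance of the tangent of an exp-concave loss is controlled by the curvature of that loss, with no dependence on the dimension. As a result, Exponential Weights needs only $O(d\log T)$ of its losses, and needs fresh samples in only $\tilde O(d^{3/2}\sqrt T)$ rounds on average. It remains open whether nearly linear time is possible for horizons close to $d$, or against adaptive adversaries.

## Appendix A. Properties of Exp-Concave Functions and Log-Concave Measures

The following lemmas are elementary. Part (c) of the first is the volume argument used by Hazan et al. (2007).

**Lemma 7.** *Let $\ell$ be $1$-exp-concave on $K$.*

*(a) Inequality (1) holds on $K$.*

*(b) Every subgradient of $\ell$ at a point of $K_T$ has norm at most $T$.*

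*(c) For every $u\in K$ there is a probability measure $\nu$ on $K_T$, not depending on $\ell$, such that $\mathbb E_\nu\ell\le\ell(u)+4/T$ and $-\log Z(V)\le d\log T+\mathbb E_\nu V$ for all bounded convex $V$.*

*Proof.* (a) Let $f=e^{-\ell}$. For $s\in(0,1)$, concavity and the subgradient inequality give
$$f(x)-f(a)\le\frac{f(a+s(x-a))-f(a)}s\le f(a)\,\frac{e^{sz(x)}-1}s .$$
Letting $s\to0$, we get $0\le f(x)/f(a)\le1+z(x)$. This gives the first two inequalities of (1). The last follows from $z-\log(1+z)=\int_0^z\frac{w}{1+w}\,dw$.

(b) If $a\in K_T$, the ball of radius $1/T$ around $a$ lies in $K$, and $1+z\ge0$ on it.

(c) Let $\nu$ be uniform on $(1-1/T)^2u+K_T/T$. This is a subset of $K_T$ of relative volume $T^{-d}$, and $f\ge(1-1/T)^2f(u)$ on it. This gives the first claim. For the second, restrict the integral defining $Z(V)$ to this set and apply Jensen's inequality. ∎

We use the following bounds for a real log-concave variable $Y$ with mean $0$ and variance $1$ (Lovász and Vempala, 2007, Section 5):
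$$\text{its density is at most }1,\qquad\mathbb P(Y\ge0)\ge1/e,\qquad\mathbb P(|Y|>t)\le e^{1-t}. \tag{8}$$
The tail bound gives $\mathbb E|Y|^k\le e\,k!$. Expanding the exponential, we obtain
$$\mathbb Ee^{sY}\le e^{s^2}\qquad\text{for }|s|\le1/10. \tag{9}$$
These bounds apply to every standardized linear function of a log-concave vector.

**Lemma 8.** *Let $\pi$ have a log-concave density on $\mathbb R^d$, with mean $m$.*

*(a) Every convex set of measure at least $3/4$ contains $\mathcal E_\pi(1/10)$.*

*(b) For $\rho\le2/5$, the average of $k$ independent draws lies in $\mathcal E_\pi(\rho)$ except with probability $5^de^{-k\rho^2/16}$.*

*(c) Let $\pi'\propto e^{-\langle w,\cdot\rangle}\pi$ have mean $m'$, where $\sigma=\|w\|_\pi^*\le1/40$. Then $\mathbb E_\pi(d\pi'/d\pi-1)^2\le9\sigma^2$. Moreover, for all measurable sets $S$,*
$$|\pi'(S)-\pi(S)|\le3\sigma,\qquad\|m'-m\|_\pi\le3\sigma,\qquad\|\cdot\|_{\pi'}\le(1-30\sigma)^{-1/2}\|\cdot\|_\pi .$$

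*Proof.* (a) A convex set that misses a point of $\mathcal E_\pi(1/10)$ lies in a half-space $\{Y\le1/10\}$, where $Y$ is a standardized linear function. By (8), this half-space has measure at most $1-1/e+1/10<3/4$.

(b) Take a $1/2$-net of the dual unit sphere with at most $5^d$ points. In each direction of the net, (9) with $s=\rho/4$ bounds the probability of a deviation above $\rho/2$ by $e^{-k\rho^2/16}$.

(c) By (9) and Jensen's inequality, $\mathbb E_\pi(d\pi'/d\pi)^2\le e^{4\sigma^2}\le1+9\sigma^2$. Hence $|\mathbb E_{\pi'}F-\mathbb E_\pi F|\le3\sigma(\mathbb E_\pi F^2)^{1/2}$ for every $F\in L^2(\pi)$. Apply this to $F=\mathbf 1_S$, $F=Y$ and $F=Y^2$. As $\mathbb E_\pi Y^4\le24e$, the last two choices give $\mathrm{Var}_{\pi'}(Y)\ge1-30\sigma$, which is the comparison of norms. ∎

**Lemma 9.** *Let $\pi$ be log-concave with mean $m$, and let $A$ be affine with $v=\mathrm{Var}_\pi(A)\le1/100$. Let $H\ge0$ satisfy $\pi(H\ge s)\ge1/10$ for some $s\in[0,1]$. Then*
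$$\log\mathbb E_\pi e^{-A-H}\le-A(m)+v-s/200 .$$

*Proof.* Put $F=e^{A(m)-A}$ and $S=\{H\ge s\}$. By (9), both $\mathbb E_\pi F$ and $\mathbb E_\pi F^{-1}$ are at most $e^v$. Cauchy–Schwarz gives
$$\mathbb E_\pi[F\mathbf 1_S]\ge\pi(S)^2/\mathbb E_\pi F^{-1}\ge e^{-v}/100.$$
Since $(1-e^{-s})e^{-2v}\ge s/2$, we get
$$\mathbb E_\pi[Fe^{-H}]\le e^v-(1-e^{-s})e^{-v}/100\le e^v(1-s/200).$$
Taking logarithms completes the proof. ∎

**Lemma 10.** *Let $\hat F$ be the upper quantile of a fixed function $F$ on $J$ independent draws from $\pi$. With probability at least $1-2e^{-J/600}$, we have $\pi(F\le\hat F)\ge0.82$ and $\pi(F\ge\hat F)\ge0.12$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $F$ is uniformly within $0.03$ of the true one, except with probability $2e^{-2J(0.03)^2}$. The same then holds for left limits. At $\hat F$, the empirical distribution function is at least $0.85$ and its left limit is at most $0.85$. ∎
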